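# The Price of Self-Sizing: Rounds Versus Excess Communication in Set Reconciliation

Claude

*Autonomous unpublished manuscript*

## Abstract

Two sets that differ in $d$ keys from a universe of size $N$ can be reconciled with about $\log\binom Nd$ bits if $d$ is known. A self-sizing protocol knows only that $d\le D$. We study its *excess* over this oracle cost when the sender may transmit $r$ messages. The sets are arbitrary subsets of a universe with $N\ge D^3$, the coins are public, and the error probability is at most $1/(100r)$.

For every fixed $r$, we prove that every protocol has excess $\Omega(D^{1/(2r)})$, whatever the receiver sends back. For rateless protocols, in which the receiver only requests longer prefixes of one stream, the excess is $\Omega(\min\{D^{2/r},(D\log N)^{2/(r+1)}\})$. We then construct a linear rateless sketch with excess $O(D^{2/r}\log^2D)$ for fixed $r\ge2$ and long keys; $\log N\ge D^2$ suffices. The sketch keeps a random graph at a critical point, so that its cycles measure $d$ while almost all of their bits remain useful for decoding. Its decoder uses exhaustive search.

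For such keys, the optimal exponent is therefore exactly $2/r$ for rateless protocols and $\Theta(1/r)$ for all protocols. Moreover, $\Theta(\log D/\log\log D)$ rounds are necessary and sufficient for polylogarithmic excess. For keys of $O(\log D)$ bits, the rateless bound is tight up to logarithmic factors at $r=2$, and a gap remains for $r\ge3$.

## 1 Introduction

Two replicas that differ in few keys should be able to synchronize at a cost that depends on the difference and not on the size of the data. Suppose Alice holds $A\subseteq[N]$, Bob holds $B\subseteq[N]$, and Bob must learn $A$. Write $d=|A\triangle B|$, and let $\ell=\log N$ be the key length. If $d$ is known, then
$$\mathrm{OPT}(d)=\log\binom Nd$$
bits are necessary and sufficient, up to a term that depends only on the error probability. Practical sketches such as the Invertible Bloom Lookup Table (IBLT) [5, 6] also need $d$ in order to choose their capacity.

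In applications $d$ is unknown. Self-sizing protocols [18, 19] send a small IBLT first, estimate $d$ from its counts if decoding fails, and then send a table of the estimated size. Wu [18] makes this estimate unbiased with random signs and compares the resulting two-round cost with that of an oracle that knows $d$. This comparison raises the underlying question. How close to the oracle can any protocol come, and what does each further round buy?

A separate estimator does not get far. Locating $d\le D$ within $\pm g$ takes $\Omega(\min\{D,D^2/g^2\})$ bits, by the Gap-Hamming bound [4], and a sketch that is too large by $g$ keys wastes about $g\ell$ bits. These costs balance at $\min\{D,(D\ell)^{2/3}\}$, however many rounds the estimation takes. To do better, the bits that measure the difference must also help to decode it. That is the principle behind self-sizing, and we study how far it can be taken.

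Our starting observation is that a sketch within $R$ bits of optimal for $k$ differences looks almost uniform to Bob whenever $d\ge k$. An almost uniform observation can change only slowly with $d$. As a result, it reveals the remaining gap $d-k$ only up to a relative error of about $1/\sqrt R$. For long keys, we show that this accuracy can be attained at every $k$ by one stream.

**Main results and contributions.** Theorem 3.3 gives a rateless sketch with excess $O(D^{2/r}\log^2D)$ when $\ell\ge C\max\{1,D^{2-7/r}\}\log D$. Theorem 4.2 gives a lower bound for rateless protocols that matches it for such keys once also $\ell\ge D^{1/r}$. Theorem 5.1 gives a polynomial lower bound for arbitrary feedback. To our knowledge, no polynomial lower bound on the excess was known for general protocols with more than two rounds. The table shows the bounds for fixed $r\ge2$, omitting factors polylogarithmic in $D$.

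| Protocols | Key length | Lower bound | Upper bound |
|---|---|---|---|
| rateless, $r=2$ | $\ell\ge3\log D$ | $\min\{D,(D\ell)^{2/3}\}$ | $\min\{D,(D\ell)^{2/3}\}$ |
| rateless | $\ell\ge D^2$ | $D^{2/r}$ | $D^{2/r}$ |
| all | $\ell\ge D^2$ | $D^{1/(2r)}$ | $D^{2/r}$ |
| all | $3\log D\le\ell=O(\log D)$ | $D^{1/(2r)}$ | $D^{1/(2-2^{1-r})}$ |

**Structure of the paper.** Section 2 defines the model. Section 3 presents the sketch. Sections 4 and 5 prove the two lower bounds. Sections 6 and 7 discuss related work and open questions. The appendices contain the remaining proofs.

## 2 Model and the excess over the oracle

### 2.1 Protocols

We identify sets with vectors in $\mathbb F_2^N$ and write $Z=A+B$. Logarithms are binary unless written $\ln$. The letters $c,C$ denote positive absolute constants. Unless stated otherwise, $D$ exceeds an absolute constant and $N\ge D^3$.

An *$r$-round protocol* has public coins $\omega$ and exchanges messages $b_0,a_1,b_1,\dots,b_{r-1},a_r$. Alice sends the $a_j$, and Bob sends the $b_j$. Each message belongs to a prefix-free code determined by $\omega$ and the earlier messages, and may be empty.

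Fix $R$. A run *succeeds* if Bob outputs $A$ and the total length of all messages is at most $\mathrm{OPT}(d)+R$. The protocol has *excess* $R$ if, for every pair with $d\le D$, it succeeds with probability at least $1-\delta$, where
$$\delta=1/(100r).$$
Let $\rho_r$ be the infimum of the achievable excesses. Since long runs can be cut off, we may assume that $\omega$ takes finitely many values.

In a *rateless* protocol, $A$ and $\omega$ determine one stream of bits. Bob requests prefixes of lengths $q_1\le\dots\le q_r$. He chooses each length from $B$, $\omega$ and the bits already received. Let $\rho_r^{\rm rl}\ge\rho_r$ be the corresponding infimum. Our upper bounds pay for the requests. The rateless lower bound holds even if they are free.

### 2.2 A nearly optimal transcript is nearly uniform

Call a random input $(X,Y)$ *symmetric* if $Y$ is uniform, the distance $d$ is at most $D$, and given $Y$ and $d$ the vector $X$ is uniform at distance $d$ from $Y$. A *partial transcript* $\pi$ consists of $\omega$ and the first few messages, whose total length is $|\pi|$. Put
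$$\lambda(\pi,y)=\Pr(\omega)\,2^{-|\pi|-N}.$$
By Kraft's inequality, $\lambda$ has total mass at most one on partial transcripts with a given number of messages.

**Lemma 2.1 (Near uniformity).** *For a protocol with excess $R$ and a symmetric input,*
$$\Pr[\text{success},\ \text{the run begins with }\pi,\ Y=y]\le2^R\lambda(\pi,y).$$

*Proof.* Condition on $\omega$, $Y=y$ and $d$. Distinct successful values of $X$ have distinct transcripts. These transcripts are prefix-free and have length at most $\mathrm{OPT}(d)+R$. At most $2^{\mathrm{OPT}(d)+R-|\pi|}$ of them begin with $\pi$, and each value of $X$ has probability $2^{-\mathrm{OPT}(d)}$. ∎

### 2.3 Baselines for all key lengths

**Proposition 2.2 (Baselines).**

(a) $\rho_2^{\rm rl}=O((D\ell)^{2/3}\log D)$.

(b) *For $2\le r\le\log\log D$,* $\rho_r=O\big(r\ell\,D^{1/(2-2^{1-r})}\log D\big)$.

Part (a) is the design of [18] with random parities in place of the IBLT. Part (b) reconciles growing random blocks of the universe and uses each decoded block to size the next. Appendix D gives both proofs. Neither exponent falls below $1/2$.

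## 3 The critical-cycle sketch

### 3.1 Encoding rules

Let $2\le r\le\log D$. For sufficiently large constants $C_1$ and then $C_2$, set
$$Q=D^{1/r},\qquad s=\lceil Q^2\rceil,\qquad m=\lceil C_1Q^2\log D\rceil,\qquad R_0=\lceil C_2m\log D\rceil .$$
The stream consists of layers $0,1,\dots,D$. Layers $0$ through $k$ together contain exactly $\lceil\mathrm{OPT}(k)\rceil+R_0$ bits. There are four kinds of fields.

1. **Counters.** Layer 0 contains $m$ sums $\sum_{x\in A}\varepsilon_v(x)$ modulo $2D+1$, with independent random signs $\varepsilon_v(x)$, as in [1, 18].

2. **Fingerprint parities.** Hash the keys uniformly into $[N']$, where $N'=D^4$. Let $F(A)\in\mathbb F_2^{N'}$ record the parity of the number of keys with each hash value. Layers $0$ through $k$ contain
$$h_k=\Big\lceil\log\sum_{i\le k+s}\binom{N'}{i}+3\log D\Big\rceil$$
uniformly random parities of $F(A)$.

3. **Cycle bits.** These come from $m$ independent copies of the graph construction below. They are omitted when $r\le3$.

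4. **Padding.** All remaining positions hold uniformly random parities of $A$.

If the first three kinds do not fit in some layer, we say that the stream *overflows* and count the run as a failure. Every field is a sum over keys, so Bob can subtract his own fields and obtain those of the difference.

For $r\ge4$, the graph has $n=16\lfloor Q^{r-3}\rfloor^3$ vertices. We put $n=0$ for $r\le3$. Let
$$\theta=e^{-1/(2D)},\qquad c_k=e^{(k-1)/D}.$$
Every vertex pair $uv$ gets an independent uniform label in $[0,1]$. The graph $G_k$ consists of the pairs with label at most $c_k/n$.

Every pair also gets a random set of keys, containing each key independently with probability $(1-\theta)/2$. Let $f_{uv}(A)$ be the parity of the number of keys of $A$ in this set. For any fixed set $W$,
$$\mathbb E(-1)^{f_{uv}(W)}=\theta^{|W|}.$$

Insert the edges in label order and maintain a spanning forest. When an edge closes a cycle with the forest, emit the sum of $f_{uv}(A)$ around that cycle. Put this bit in the first layer $k$ for which the edge belongs to $G_k$. Layers $0$ through $k$ then determine the sum around every cycle of $G_k$.

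The parameters are chosen so that
$$c_k\theta^{2d}=e^{-(d-k+1)/D}.$$
This quantity is just below one for $d\ge k$. Cycles of length about $D/(d-k)$ still carry a signal, and longer cycles are almost uniform. As the stream advances, the graph grows and the critical point moves with it.

### 3.2 The cycle bits measure the remaining gap

**Proposition 3.1 (Measurement).** *Fix $Z$, a layer $k\le d$, and an integer $2\le K\le Q^{r-3}$ such that $x=d-k\le D/K$. From the cycle bits of layers $0$ through $k$, Bob can compute $\widehat x$ such that, with probability at least $1-D^{-4}$,*
$$|\widehat x-x|\le\frac{D}{4QK}.$$

*Proof sketch.* A normalized signed count of the cycles of lengths $K+1,\dots,2K$ has bounded variance, because $n\ge16K^3$. Its mean decreases in $x$ at a rate of order $K/D$. We combine the $m$ copies. The full proof is in Appendix A.1. ∎

### 3.3 The measuring bits also decode

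There can be far more than $R_0$ cycle bits and fingerprint parities. The next proposition shows that almost all of them count toward $\mathrm{OPT}(d)$.

**Proposition 3.2 (Reuse).** *Suppose $\ell\ge C(mn/D+\log D)$, and fix $Z$ of size $d\le D$. Except with probability $O(D^{-2})$, the following hold:*

- *the stream does not overflow;*
- *the keys of $Z$ have distinct fingerprints;*
- *$Z$ is the only set of size $d$ consistent with layers $0$ through $d$.*

*Proof sketch.* A candidate disjoint from $Z$ matches the cycle bits of one graph at most $\sqrt{2D}$ times as often, on average, as it would match uniform bits. Each graph therefore wastes only $O(\log D)$ bits. Candidates that overlap $Z$ match more often, but they are rare when keys are long. The full proof is in Appendix A.2. ∎

### 3.4 The $r$-round protocol

**Theorem 3.3 (Upper bound).** *Let $2\le r\le\log D$ and $\ell\ge C\max\{1,D^{2-7/r}\}\log D$. Then*
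$$\rho_r^{\rm rl}=O(D^{2/r}\log^2D).$$
*The protocol uses a linear sketch and has error probability at most $1/D$.*

*Proof.* We have $mn/D=O(D^{2-7/r}\log D)$, so Proposition 3.2 applies. Put $\Delta_j=D/Q^{j-1}$. In round $j<r$, Bob requests all layers up to some $k_j$ with
$$0\le d-k_j\le\Delta_j.$$
He starts with $k_1=0$.

Suppose $j\le r-2$. After round $j$, Bob computes an estimate $\widehat d$ with $|\widehat d-d|\le\Delta_{j+1}/2$, as follows.

- For $j=1$, each squared counter of the difference has mean $d$ and variance at most $2d^2$. A median of means has error $O(D\sqrt{\log D/m})\le D/(2Q)$, except with probability $D^{-4}$.
- For $j\ge2$, he applies Proposition 3.1 with $k=k_j$ and $K=\lfloor Q^{j-1}\rfloor$, and sets $\widehat d=k_j+\widehat x$. The error is at most $D/(4QK)\le\Delta_{j+1}/2$. A union bound over all $k$ and $j$ covers the adaptive choice of $k_j$.

He then takes $k_{j+1}=\max\{k_j,\lceil\widehat d-\Delta_{j+1}/2\rceil\}$, which preserves the invariant.

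After round $r-1$, the gap is at most $\Delta_{r-1}=Q^2\le s$. For each $k\ge d-s$, the vector $F(Z)$ is the only vector of weight at most $k+s$ with the given $h_k$ parities, except with probability $D^{-3}$. So Bob recovers $F(Z)$, whose weight is $d$.

In round $r$ he requests all layers up to $d$ and finds $Z$ by Proposition 3.2. The total failure probability is $O(D^{-2})$. The excess is $R_0+O(r\log D)$, including the requests. ∎

## 4 The lower bound for rateless protocols

### 4.1 A nearly uniform observation changes slowly

The next lemma is a case of the speed limit of Nishiyama and Hasegawa [15, Eq. (36)]. Appendix B gives a short proof.

**Lemma 4.1 (Speed limit).** *Let $G$ take finitely many values and let $Y\in\mathbb F_2^N$. Suppose $(G,Y)$ has density at most $e^H$ with respect to the product of some probability measure and the uniform measure. Obtain $Y_t$ from $Y$ by flipping each coordinate independently at rate $1/N$ for time $t$. Then for $0<t<t'$,*
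$$d_{TV}\big((G,Y_t),(G,Y_{t'})\big)\le\sqrt{H/8}\,\ln(t'/t).$$

### 4.2 Each round shrinks the gap by at most $O(r\sqrt{R+1})$

**Theorem 4.2 (Rateless lower bound).** *For $N\ge D^3$ and every $r\ge1$,*
$$\rho_r^{\rm rl}+1\ \ge\ \frac c{r^2}\min\big\{D^{2/r},\,(D\ell)^{2/(r+1)}\big\}.$$

*Proof.* Take a protocol with excess $R$, and put $\gamma=\delta/(2\sqrt{R+1})$. We derive a contradiction from the two inequalities
$$\gamma^rD\ge2/\delta,\qquad\gamma^{r-1}D\ell\ge8(R+1).\tag{4.1}$$
This suffices. If the first fails, then $\gamma^{-2}\ge cD^{2/r}$. If the second fails, then $\gamma^{-2}\ge(D\ell)^{2/(r+1)}$, because $8(R+1)\le\gamma^{-2}$.

*The input.* Let $X$ be uniform. Start from $Y_0=X$ and flip each coordinate at rate $1/N$. Define
$$T=D/2,\qquad\Delta_j=\gamma^{j-1}T,\qquad k_j=|X+Y_{T-\Delta_j}|,\qquad\mathrm{len}(k)=\lfloor\mathrm{OPT}(k)+R\rfloor .$$
Let $q_j(t)$ be Bob's $j$-th request on input $(X,Y_t)$.

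Call the path *regular* if it has at most $D$ flips by time $T$ and flips no coordinate twice. This fails with probability at most $2/D+T^2/(2N)\le\delta$. For $j<r$, Chebyshev's inequality and (4.1) show that a Poisson variable of mean at most $\Delta_j$ deviates from its mean by more than $\Delta_{j+1}$ with probability at most $\delta$.

We show that, with high probability, $q_j(T)\le\mathrm{len}(k_j)$ for every $j$. The first request has the same distribution at times $0$ and $T$, and $k_1=0$. So the claim for $j=1$ fails with probability at most $\delta$.

*One round.* Condition on $k_j=k\le D$. Let $G$ consist of $\omega$ and the first $\mathrm{len}(k)$ bits of the stream.

On a successful run at time $T-\Delta_j$, the pair $(G,Y_{T-\Delta_j})$ determines $X$. Conditional on that success, this pair therefore has density at most $2^R/(1-\delta)\le e^{R+1}$ with respect to the law of $\omega$ times uniform bits.

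Put $t^*=T-3\Delta_{j+1}$. Apply Lemma 4.1, measuring time from $T-\Delta_j$, and then remove the conditioning on success. We obtain
$$d_{TV}\big((G,Y_{t^*}),(G,Y_T)\big)\le\delta+\sqrt{(R+1)/8}\,\ln\frac1{1-3\gamma}\le2\delta.\tag{4.2}$$

Let $\kappa=\min\{D,\lfloor k_j+\Delta_j-2\Delta_{j+1}\rfloor\}$. Let $E(t)$ be the event
$$k_j\le D,\qquad q_j(t)\le\mathrm{len}(k_j),\qquad q_{j+1}(t)>\mathrm{len}(\kappa).$$
Given $k_j$, this event is determined by $(G,Y_t)$.

At time $t^*$ the distance is at most $\kappa$, except with probability $2\delta$. When it is at most $\kappa$, the event $E(t^*)$ makes the run fail. Hence $\Pr E(t^*)\le3\delta$, and (4.2) gives $\Pr E(T)\le5\delta$.

On regular paths, $k_{j+1}\ge\kappa$ outside a further event of probability $\delta$. So the claim passes from $j$ to $j+1$ at a cost of $6\delta$.

*The last round.* Another application of Chebyshev's inequality shows that the final distance satisfies $d\ge k_r+\Delta_r/2$ on regular paths, except with probability $\delta$. Thus, with probability at least $1-6r\delta=0.94$,
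$$q_r(T)\le\mathrm{OPT}(k_r)+R\le\mathrm{OPT}(d)-\Delta_r\ell/4+R\le\mathrm{OPT}(d)-1.$$
Here we used $\log((N-D)/D)\ge\ell/2$ and (4.1).

Given $\omega$, $Y_T$ and $d$, at most half of the possible values of $X$ can be decoded from that many bits. Bob is therefore correct with probability at most $0.56$. But he must be correct with probability at least $1-2\delta$, a contradiction. ∎

**Corollary 4.3 (The rateless trade-off).** *If $2\le r\le\log D/\log\log D$ and $\ell\ge D^2$, then*
$$cD^{2/r}/r^2-1\le\rho_r^{\rm rl}\le CD^{2/r}\log^2D.$$
*The same bounds hold for $r=3$ when $\ell\ge D^{1/3}$, and for $r=4$ when $\ell\ge CD^{1/4}\log D$. For $r=2$ and every $N\ge D^3$, the value $\rho_2^{\rm rl}$ equals $\min\{D,(D\ell)^{2/3}\}$ up to a factor $O(\log^2D)$.*

*Proof.* The minimum in Theorem 4.2 is $D^{2/r}$ when $\ell\ge D^{1/r}$. Combine this with Theorem 3.3 and Proposition 2.2(a). ∎

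## 5 The lower bound for all protocols

With general feedback, Alice may choose a code that is nearly uniform only for the sets consistent with Bob's replies. Adding random differences changes those replies, so Lemma 4.1 no longer applies. We instead add differences *conditioned on preserving the replies*, and show that they are hidden among the others.

**Theorem 5.1 (General lower bound).** *For all $r\ge1$ and $N\ge4D$,*
$$\rho_r\ \ge\ \frac{\lfloor D^{1/(2r)}\rfloor}{2\cdot10^4\,r^2}-\log(100r).$$

Take a protocol with excess $R$. In this section, put
$$Q=\lfloor D^{1/(2r)}\rfloor,\qquad h_0=\delta^22^{-R},\qquad H=\ln(2^R/h_0).$$
Since $H=2R\ln2+2\ln(100r)$, it suffices to derive a contradiction from
$$H\le\delta^2Q.\tag{5.1}$$
We assume (5.1) from now on. It implies $Q\ge2$.

### 5.1 The input distribution and the invariant

A *move* is a pair $(i,\varepsilon)\in[N]\times\{0,1\}$. It flips coordinate $i$ if $\varepsilon=1$. For a sequence $M$ of moves, let $z(M)\in\mathbb F_2^N$ be their total effect. Let $u$ denote the uniform distribution on move sequences of a given length.

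Under $P_t$, the vector $X$ is uniform, and $Y$ is obtained from $X$ by $t$ independent uniform moves. For $t\le D$, this input is symmetric.

Bob's view $V_j$ consists of $Y$, $\omega$ and all messages up to $a_j$, with $V_0=(Y,\omega)$. Put $L_j=Q^{2(r-j)}$. Let $\mathcal L_j$ be the joint law under $P_D$ of $V_j$ and the last $L_j$ moves. Define
$$\eta_j=\min_\mu\big\|(\mathcal L_j-\mu\otimes u)_+\big\|_1,$$
where $\mu$ ranges over measures on views of total mass at most one. A small $\eta_j$ means that Bob knows almost nothing about those moves. Since $X$ is uniform, $\eta_0=0$.

### 5.2 Conditioned moves can be hidden

**Lemma 5.2 (Hiding).** *Let $w=QL'$ and $L=Qw$. Let $\Psi$ be a function of $w$ moves, invariant under permuting them, with values in $[0,1/h_0]$. Suppose that $\Psi$ has mean one over the bits for every fixed choice of the indices.*

*Let $\Lambda$ be uniform among the $w$-subsets of $[L]$ that contain the last $L'$ positions. Then, for $L$ uniform moves $M$,*
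$$\mathbb E_M\big(1-\mathbb E_\Lambda\Psi(M_\Lambda)\big)_+\le\tfrac12\sqrt{h_0^{-4/Q}-1}.$$

*Proof sketch.* Averaging over $\Lambda$ damps the squared Fourier coefficients of degree $t$ by $(2/Q)^t$. Hypercontractivity then bounds the second moment. The full proof is in Appendix C. ∎

By (5.1), the right-hand side is at most $2\delta$.

### 5.3 Eliminating one round

**Lemma 5.3 (One round).** *For $0\le j<r$, we have $\eta_{j+1}\le\eta_j+7\delta$.*

*Proof.* Write $L=L_j$, $w=L/Q$ and $L'=L_{j+1}$. Let $\tau$ be the partial transcript up to $b_j$. It is determined by $V_j$.

Let $g(\tau)$ be the set of Bob's inputs consistent with his messages in $\tau$. If $(x,y)$ produces $\tau$, then $(x,y')$ produces $\tau$ exactly when $y'\in g(\tau)$. In that case both inputs also produce the same $a_{j+1}$.

For a tuple $I$ of $w$ indices, let $h(\tau,y,I)$ be the probability that $y$ ends in $g(\tau)$ after moves with indices $I$ and uniform bits. This is the density of $g(\tau)$ in the subcube through $y$ spanned by $I$. It is the same at all points of that subcube.

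*Step 1: the replies are usually easy to preserve.* Call $V_j$ *good* if $\Pr_I[h(\tau,Y,I)<h_0]\le\delta$ for uniform $I$.

For fixed $\tau$ and $I$, at most $h_02^N$ points $y\in g(\tau)$ have $h<h_0$. By Lemma 2.1,
$$\mathbb E_{P_D}\big[\mathbf 1_{\rm success}\Pr\nolimits_I(h<h_0)\big]\le2^Rh_0=\delta^2.$$
Markov's inequality shows that $V_j$ is good except with probability $2\delta$.

*Step 2: a second way to generate the input.* Consider the following experiment.

1. Choose $\Lambda$ among the last $L$ positions, as in Lemma 5.2.
2. Choose $\omega$, $X$ and the $D-w$ moves outside $\Lambda$ as usual. Let $Y^\circ$ be the resulting input for Bob. Run the protocol on $(X,Y^\circ)$ to obtain $\tau$.
3. Choose the indices $I$ of the moves in $\Lambda$ uniformly. Abort if $h(\tau,Y^\circ,I)<h_0$.
4. Choose their bits uniformly subject to $Y=Y^\circ+z(M_\Lambda)\in g(\tau)$.

The inputs $(X,Y^\circ)$ and $(X,Y)$ produce the same $\tau$ and the same $a_{j+1}$.

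Let $M$ denote the last $L$ moves. Relative to $P_D$, the outcome of this experiment has density
$$\varphi(V_j,M)=\mathbb E_\Lambda\left[\frac{\mathbf 1\{h\ge h_0\}\,\mathbf 1\{Y+z(M_\Lambda)\in g(\tau)\}}{h}\right],$$
where $h=h(\tau,Y,I)$ and $I$ lists the indices of $M_\Lambda$.

Fix a good view. Adding $\mathbf 1\{h<h_0\}$ to the expression in brackets gives a function $\Psi$ that satisfies Lemma 5.2. The added term has mean at most $\delta$. Hence $\mathbb E_{M\sim u}(1-\varphi)_+\le3\delta$.

Apply the definition of $\eta_j$ to the function $\mathbf 1_{\rm good}(1-\varphi)_+$, which takes values in $[0,1]$. Together with Step 1, this gives
$$\mathbb E_{P_D}(1-\varphi)_+\le\eta_j+5\delta.\tag{5.2}$$

*Step 3: the next message says little about the added moves.* Restrict the experiment to runs that succeed on $(X,Y^\circ)$. This input has law $P_{D-w}$, so we lose mass at most $\delta$. Let $p\le1$ be the remaining mass.

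Write $V_{j+1}=(\pi,Y)$, where $\pi=(\tau,a_{j+1})$. The values of $V_{j+1}$ and $M_\Lambda$ determine $Y^\circ$. Items 3 and 4 of the experiment choose any particular $M_\Lambda$ with probability at most $u(M_\Lambda)/h_0$. By Lemma 2.1, each value of $(V_{j+1},M_\Lambda)$ therefore has mass at most
$$e^H\lambda(\pi,Y)\,u(M_\Lambda).$$

Assume $p>0$, since otherwise the bound below is trivial, and normalize. The relative entropy of $M_\Lambda$ from $u$, conditional on $V_{j+1}$, is at most $H+\ln(1/p)$ nats.

The $w$ moves are exchangeable given $V_{j+1}$. Split them into $Q$ blocks of $L'$ moves. Relative entropy from a product measure is superadditive, so the last block has conditional relative entropy at most $(H+\ln(1/p))/Q$.

By Pinsker's inequality, the unnormalized law of $V_{j+1}$ and the last $L'$ moves exceeds a product $\mu\otimes u$ by mass at most
$$p\sqrt{\frac{H+\ln(1/p)}{2Q}}\le\sqrt{\frac{H+1}{2Q}}\le\delta.$$
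Adding this term and the lost mass $\delta$ to (5.2) proves the lemma. ∎

*Proof of Theorem 5.1.* Lemma 5.3 gives $\eta_r\le7r\delta=0.07$, and $L_r=1$.

Let $\widehat Z$ be the difference that Bob reports, replaced by the empty set if it has more than $D$ elements. Consider the event that the index of the last move belongs to $\widehat Z$.

Under $P_D$, that coordinate of $X+Y$ is a fair bit, so the event has probability at least $1/2-\delta$. Under any $\mu\otimes u$, it has mass at most $D/N\le1/4$. Thus $\eta_r\ge0.24$, a contradiction. ∎

**Corollary 5.4 (Rounds needed to approach the oracle).** *For every $N\ge4D$, an excess polylogarithmic in $D$ requires $\Omega(\log D/\log\log D)$ rounds. If $\ell\ge D^2$, then $\lfloor\log D/\log\log D\rfloor$ rounds suffice.*

*Proof.* Apply Theorems 5.1 and 3.3. ∎

## 6 Related work

**Known difference size.** Algebraic sketches [13] use about $d\ell$ bits, and random parities attain the counting bound. Liu, Xu, Yang and Zhou [10] obtain fast decoding with $O(d)$ additive redundancy in a broad parameter range. They measure redundancy against a given capacity. Our lower bounds show that learning the capacity has a polynomial cost of its own in any fixed number of rounds, even with unlimited computation.

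**Unknown difference size.** Strata estimators [5] and PBS [7] estimate $d$ separately. Rateless IBLTs [20] and blind reconciliation [11] extend a message until it decodes. Wu et al. [19] and Wu [18] read the estimate from the decoding table itself, which is the idea that led to this paper. These works analyze particular constructions. Reconciling short fingerprints before the full records is a common technique.

**Interactive source coding.** Orlitsky [16] obtains logarithmic excess in four messages when the inputs are uniform on their support. For general sources of conditional entropy $H$, Braverman and Rao [3] and Kozachinskiy [9] obtain excess $O(\sqrt H)$ with many rounds. Kozachinskiy also proves a lower bound on the excess that is logarithmic in the inverse error probability. Theorem 5.1 follows the general pattern of round elimination [12]. Here Alice's messages are long, and only their departure from uniformity is bounded.

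**Tools.** Signed cycle counts and second moments below a critical point come from spin glasses [21] and community detection [8, 14]. Each of our graphs is an instance of the sparse labelled model of [8]. Our use of a growing instance as part of a rateless code appears to be new. Lemma 4.1 is due to [15]. The block sizes in Proposition 2.2(b) are the grid used for batched bandits [17].

## 7 Discussion and conclusion

No fixed number of rounds brings self-sizing within polylogarithmically many bits of the oracle. Among two-round rateless protocols with $\ell\le\sqrt D$, counters followed by a sized sketch are optimal up to logarithmic factors, provided that the sized sketch is itself optimal. With long keys, reusing the measuring bits for decoding reduces the excess to about $D^{2/r}$, and no rateless protocol does substantially better.

The results have limits. The lower bounds use uniformly random subsets of the universe, and they concern protocols in which Bob learns Alice's set. The construction is information-theoretic. For $r\ge5$, the key length it requires is larger than the excess it achieves. Its main role there is to show that Theorem 4.2 cannot be improved uniformly in $N$.

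Three questions remain. First, for keys of $O(\log D)$ bits, can any fixed number of rounds achieve an exponent below $1/2$? Second, for long keys, does general feedback improve the exponent $2/r$? Theorem 5.1 limits any improvement to a factor of four. Third, can the trade-off be attained with an efficient decoder?

## References

1. N. Alon, Y. Matias, M. Szegedy. The space complexity of approximating the frequency moments. *J. Comput. Syst. Sci.* 58, 1999.
2. A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier* 20, 1970.
3. M. Braverman, A. Rao. Information equals amortized communication. FOCS, 2011.
4. A. Chakrabarti, O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM J. Comput.* 41, 2012.
5. D. Eppstein, M. Goodrich, F. Uyeda, G. Varghese. What's the difference? Efficient set reconciliation without prior context. SIGCOMM, 2011.
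6. M. Goodrich, M. Mitzenmacher. Invertible Bloom lookup tables. Allerton, 2011.
7. L. Gong, Z. Liu, L. Liu, J. Xu, M. Ogihara, T. Yang. Space- and computationally-efficient set reconciliation via parity bitmap sketch (PBS). arXiv:2007.14569.
8. S. Heimlicher, M. Lelarge, L. Massoulié. Community detection in the labelled stochastic block model. arXiv:1209.2910.
9. A. Kozachinskiy. On Slepian–Wolf theorem with interaction. arXiv:1506.00617.
10. T. Liu, R. Xu, T. Yang, K. Zhou. Linear set reconciliation with $O(d)$ additive redundancy. arXiv:2611.11409.
11. J. Martinez-Mateo, D. Elkouss, V. Martin. Blind reconciliation. arXiv:1205.5729.
12. P. Miltersen, N. Nisan, S. Safra, A. Wigderson. On data structures and asymmetric communication complexity. *J. Comput. Syst. Sci.* 57, 1998.
13. Y. Minsky, A. Trachtenberg, R. Zippel. Set reconciliation with nearly optimal communication complexity. *IEEE Trans. Inf. Theory* 49, 2003.
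14. E. Mossel, J. Neeman, A. Sly. Reconstruction and estimation in the planted partition model. *Probab. Theory Relat. Fields* 162, 2015.
15. T. Nishiyama, Y. Hasegawa. Unified speed limits in classical and quantum dynamics via temporal Fisher information. arXiv:2504.04790.
16. A. Orlitsky. Average-case interactive communication. *IEEE Trans. Inf. Theory* 38, 1992.
17. V. Perchet, P. Rigollet, S. Chassang, E. Snowberg. Batched bandit problems. *Ann. Statist.* 44, 2016.
18. M. Wu. Random-sign IBLTs: Calibration-free self-sizing after decoding failure. arXiv:2610.41211.
19. M. Wu, J. Qi, Z. Ye, C. Luo, S. Lu, Z. Wei. IBLTs measure before they decode: Self-sizing set reconciliation for database consistency verification. arXiv:2608.26537.
20. L. Yang, Y. Gilad, M. Alizadeh. Practical rateless set reconciliation. arXiv:2402.02668.
21. M. Aizenman, J. Lebowitz, D. Ruelle. Some rigorous results on the Sherrington–Kirkpatrick spin glass model. *Comm. Math. Phys.* 112, 1987.

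## Appendix A. Proofs for the critical-cycle sketch

### A.1 Proof of Proposition 3.1 (measurement)

Consider one graph. Put $y_{uv}=(-1)^{f_{uv}(Z)}$ if $uv\in G_k$, and $y_{uv}=0$ otherwise. These variables are independent, with mean $\mu=c_k\theta^d/n$ and second moment $c_k/n$. For every cycle $\Gamma$ of the complete graph, Bob knows $y_\Gamma=\prod_{uv\in\Gamma}y_{uv}$.

Choose a length uniformly from $\{K+1,\dots,2K\}$, and then a uniform cycle $\Gamma$ of that length. With $\mu_0=c_k\theta^k/n$, define
$$T=\mathbb E_\Gamma\big[\mu_0^{-|\Gamma|}y_\Gamma\big].$$

*Mean.* We have
$$\mathbb ET=\psi(x):=\frac1K\sum_{j=K+1}^{2K}e^{-jx/(2D)}.$$
On $[0,D/K]$, this function satisfies $-\psi'\ge K/(2eD)$.

*Variance.* Put $\beta=(c_k/n)/\mu^2=n\,e^{(x+1)/D}$. Let $\Gamma'$ be an independent copy of $\Gamma$, and let $t$ be the number of shared edges. Since $\mu\le\mu_0$,
$$\operatorname{Var}T\le\mathbb E(\beta^t-1).$$
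Since $t\le2K$, $x\le D/K$ and $K\le D$, we have $\beta^t\le e^4n^t$. Also, the falling factorial satisfies $(n)_v\ge n^v/2$ for $v\le2K$.

Fix $\Gamma$, of length $j$. The event $\Gamma'=\Gamma$ has probability $2j/(K(n)_j)\le8n^{-j}$. It contributes at most $8e^4$.

Otherwise, the shared edges, if any, form $a\ge1$ vertex-disjoint paths on $t+a$ vertices. Each path is determined by its start and length in $\Gamma$. So there are at most $(2K)^{2a}/a!$ such edge sets.

Each path has at most $4K$ choices of position and direction in $\Gamma'$. Hence $\Gamma'$ contains a given such edge set with probability at most $2(4K)^an^{-t-a}$. These cases contribute at most
$$2e^4\sum_{a\ge1}\frac{(16K^3/n)^a}{a!}\le2e^4(e-1).$$
Thus $\operatorname{Var}T\le12e^4$.

A median of means over the $m$ graphs estimates $\psi(x)$ within $O(\sqrt{\log D/m})$, except with probability $D^{-4}$. For large $C_1$, this error is at most $1/(8eQ)$. Clip the estimate to $\psi([0,D/K])$ and invert $\psi$. The resulting error is at most $D/(4QK)$. ∎

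### A.2 Proof of Proposition 3.2 (reuse)

*One graph.* Let $\nu$ be the number of cycle bits of $G_k$. Fix a set $W$ such that $a=c_k\theta^{|W|}$ is at least $a_0=e^{-1/D}$.

Sum the characters over the cycle space of $G_k$ and take expectations. With independent uniform signs $\zeta_v$, this gives
$$\mathbb E\big[2^\nu\mathbf 1\{\text{all cycle bits of }W\text{ vanish}\}\big]
=\sum_{S}(a/n)^{|S|}
=\mathbb E\prod_{u<v}\Big(1+\frac an\zeta_u\zeta_v\Big).$$
Here $S$ ranges over the edge sets of the complete graph in which every degree is even.

The last expression is at most $\mathbb E\exp\big(a(\sum_v\zeta_v)^2/(2n)\big)$. For a standard Gaussian $\xi$,
$$\mathbb E\exp\Big(\frac{a_0(\sum_v\zeta_v)^2}{2n}\Big)=\mathbb E\cosh^n\!\big(\xi\sqrt{a_0/n}\big)\le(1-a_0)^{-1/2}\le\sqrt{2D}.$$
Using $(\sum_v\zeta_v)^2\le n^2$ for the remaining factor, we obtain
$$\mathbb E\big[2^\nu\mathbf 1\{\text{all cycle bits of }W\text{ vanish}\}\big]\le\sqrt{2D}\,e^{n(a-a_0)/2}.\tag{A.1}$$

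*Overflow.* Apply (A.1) with $k=0$ and $W=\varnothing$. By Markov's inequality, the $m$ graphs put at most $\frac m2\log(2D)+3\log D$ bits in layer 0, except with probability $D^{-3}$. The counters and fingerprint parities of layer 0 use $O(m\log D)$ bits. All of these fit when $C_2$ is large.

Every later layer has at least $\ell/2$ bits and receives $O(\log D)$ fingerprint parities. Its total number of new edges is binomial with mean at most $2mn/D$. By a Chernoff bound, this number exceeds $12mn/D+3\log D$ with probability at most $D^{-3}$. The hypothesis on $\ell$ therefore bounds the overflow probability by $O(D^{-2})$.

The keys of $Z$ have a fingerprint collision with probability at most $D^{-2}$. Below, all probabilities are intersected with the events of no overflow and no such collision.

*Wrong candidates.* Fix $Z'\ne Z$ of size $d$, with $|Z\cap Z'|=i$. We bound its chance of matching each of the three independent kinds of parity bits.

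- **Cycle bits.** Apply (A.1) with $k=d$ and $W=Z+Z'$. Then $a=e^{(i-1)/D}$, so each graph contributes a factor of at most $\sqrt{2D}\,e^{2ni/D}$.
- **Fingerprints.** The equality $F(Z')=F(Z)$ requires the keys of $Z'\setminus Z$ to take exactly the fingerprints of $Z\setminus Z'$. The parities therefore match with probability at most
$$\frac{(d-i)!}{(N')^{d-i}}+2^{-h_d}\le\frac{2(N')^i}{\binom{N'}d}.$$
- **Padding.** Let $\nu_{\rm tot}$ be the total number of cycle bits through layer $d$. There are at least $\mathrm{OPT}(d)+R_0-O(m\log D)-h_d-\nu_{\rm tot}$ padding bits. Each matches independently with probability $1/2$.

The padding bound contains a factor $2^{\nu_{\rm tot}}$, which is the factor accounted for in (A.1). Also, $h_d\le\log\binom{N'}d+O(m\log D)$.

There are at most $\binom di\binom{N-i}{d-i}\le\binom Nd(D^2/N)^i$ candidates with overlap $i$. The probability that some wrong candidate matches is therefore at most
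$$2^{-R_0+O(m\log D)}\sum_{i\ge0}\Big(\frac{D^6e^{2mn/D}}N\Big)^i.$$
The sum is at most $2$ by the hypothesis on $\ell$. For large $C_2$, the whole expression is at most $D^{-3}$. ∎

## Appendix B. Proof of Lemma 4.1 (speed limit)

Let $p=p_t$ be the probability mass function of $(G,Y_t)$. After discarding values of $G$ that have probability zero, it is positive for $t>0$.

Join two states $x,x'$ if they differ only in one coordinate of $Y$. Write $\nabla f=f(x)-f(x')$ on such an edge. Put $g=\dot p/p$ and $J=\sum_xp\,g^2$.

The relative entropy from the reference product measure starts at a value of at most $H$. It decreases at rate
$$\sigma=\frac1N\sum_{\rm edges}\nabla p\,\nabla\ln p\ \ge\ \frac2N\sum_{\rm edges}\frac{(\nabla p)^2}{p(x)+p(x')}.$$
Hence $\int_0^t\sigma\le H$.

Summation by parts gives
$$J=-\frac1N\sum_{\rm edges}\nabla p\,\nabla g$$
and
$$\dot J=-\frac1N\sum_{\rm edges}\big(2\nabla g\,\nabla(pg)-\nabla(g^2)\,\nabla p\big)=-\frac1N\sum_{\rm edges}\big(p(x)+p(x')\big)(\nabla g)^2.$$
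By Cauchy–Schwarz, $2J^2\le-\sigma\dot J$.

If $J$ ever vanishes, the process is stationary and there is nothing to prove. Otherwise $\frac d{dt}(1/J)\ge2/\sigma$, so
$$\frac1{J(t)}\ge\int_0^t\frac2\sigma\ge\frac{2t^2}H.$$
Finally, $\|\dot p\|_1\le\sqrt J\le\sqrt{H/2}\,/t$. Integrate from $t$ to $t'$ and divide by two. ∎

## Appendix C. Proof of Lemma 5.2 (hiding)

Write $\Phi(M)=\mathbb E_\Lambda\Psi(M_\Lambda)$. For fixed indices $I$, expand $\Psi$ in the Fourier basis of its bits, with coefficients $\widehat\Psi_I(J)$. By symmetry, $\mathbb E_I\widehat\Psi_I(J)^2$ depends only on $|J|$. Call it $v_{|J|}$.

For $J\subseteq[L]$, only sets $\Lambda\supseteq J$ contribute to the Fourier coefficient of $\Phi$ at $J$. Apply Cauchy–Schwarz in $\Lambda$, average over the indices, and use Parseval's identity. With $\Lambda'$ an independent copy of $\Lambda$, this gives
$$\mathbb E\Phi^2\le\sum_J\Pr(J\subseteq\Lambda)^2\,v_{|J|}
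=\mathbb E_\Lambda\sum_{J\subseteq\Lambda}\Pr(J\subseteq\Lambda')\,v_{|J|}.$$

Give the last $L'$ positions weight $1$ and all others weight $1/Q$. Then $\Pr(J\subseteq\Lambda')$ is at most the product of the weights in $J$.

The average weight in $\Lambda$ is at most $q=2/Q\le1$. By Maclaurin's inequality, the products over the $t$-subsets of $\Lambda$ sum to at most $\binom wtq^t$. Therefore
$$\mathbb E\Phi^2\le\mathbb E_I\sum_Jq^{|J|}\,\widehat\Psi_I(J)^2.$$

Bonami's inequality [2] states that $\sum_Jq^{|J|}\widehat f(J)^2\le\|f\|_{1+q}^2$ for $0\le q\le1$ and every real function $f$ on the uniform cube. Each $\Psi_I$ has mean one and values in $[0,1/h_0]$. Thus
$$\mathbb E\Phi^2\le h_0^{-2q/(1+q)}\le h_0^{-4/Q}.$$
Since $\mathbb E\Phi=1$, we have $\mathbb E(1-\Phi)_+=\frac12\mathbb E|\Phi-1|\le\frac12\sqrt{\mathbb E\Phi^2-1}$. ∎

## Appendix D. Proof of Proposition 2.2 (baselines)

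We use the following standard bound. Suppose a block of $N_0$ keys contains $d_0\le N_0/2$ differences, and Bob knows a bound $U$ with $d_0\le U\le D$. Then $\lceil\log\sum_{i\le U}\binom{N_0}i+3\log D\rceil$ fresh random parities identify these differences, except with probability $D^{-3}$. Their number is at most
$$\log\binom{N_0}{d_0}+(U-d_0)\ell+O(\log D).\tag{D.1}$$

(a) The stream starts with $m=\lceil(D\ell)^{2/3}\rceil$ random-sign counters and continues with random parities. Except with probability $D^{-4}$, a median of means gives a bound $U\le D$ with $0\le U-d=O(D\sqrt{\log D/m})$. By (D.1), the excess is $O(m\log D+\ell D\sqrt{\log D/m})$, as claimed.

(b) Put $t=D^{1/(2-2^{1-r})}$, $m_0=0$, and $m_j=t^{2-2^{1-j}}$ for $j\ge1$. Then $m_1=t$, $m_r=D$, and $m_j=t\sqrt{m_{j-1}}$ for $j\ge2$.

Give every key a public uniform label in $(0,D]$. Block $j$ consists of the keys with labels in $(m_{j-1},m_j]$. Let $d_j$ count the differences in the first $j$ blocks.

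Since $r\le\log\log D$, we have $m_j\ge2m_{j-1}$. By Bernstein's inequality, except with probability $D^{-2}$, every block has at least $2D$ keys and
$$|d_j-d\,m_j/D|\le C\sqrt{m_j}\log D\qquad\text{for all }j.$$

Round $j$ reconciles block $j$. For the first round, $d_1=O(t\log D)$. In a later round, Bob knows $d_{j-1}$, and $d_{j-1}m_j/m_{j-1}$ predicts $d_j$ within
$$O\big(m_j\log D/\sqrt{m_{j-1}}\big)=O(t\log D).$$
So each round can use a capacity that exceeds the true number of differences in its block by only $O(t\log D)$.

The product of the binomial coefficients in (D.1), taken over the blocks, is at most $\binom Nd$. The total excess, including Bob's replies, is therefore $O(r\ell t\log D)$. ∎
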